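\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{When Is SOCP Rounding Optimal for\\ Quadratic 0-1 Programming?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a quadratic function with non-negative coefficients over $n$ binary variables subject to $p$ packing constraints (PIQP). Kapoor and Kaul approximate PIQP by rounding a second-order cone program (SOCP). Suppose that the entries of each constraint are small compared with its budget and sum to at most $r$ times that budget, for a fixed rational $r>1$. Their rounding, suitably scaled, then has ratio arbitrarily close to $r$.

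We show that the number of constraints decides whether this ratio can be improved. For every $\gamma>0$, each ratio below $r$ is NP-hard with $n^{\gamma}$ constraints. Under the Satisfiability Hypothesis it is unattainable in polynomial time already with $(\log n)^{1+\gamma}$ constraints. For $O(\log n)$ constraints we give a randomized polynomial-time algorithm whose ratio is below $r$ for every $r>1$, and is $(1+o(1))\,r/(2\ee\ln r)$ as $r\to\infty$. Under the Small-Set Expansion Hypothesis, improving the constant $2\ee$ is NP-hard even for one cardinality constraint.
\end{abstract}

\section{Introduction}

This paper is about the \emph{Positive 0-1 Quadratic Program} (PIQP):
\begin{eqnarray*}
\max\ f(x)&=&\sum_{u<v}b_{uv}x_ux_v+\sum_u c_ux_u\\
\text{subject to}\quad \sum_j a_{ij}x_j&\le& W_i,\quad i=1,\ldots,p,\qquad x\in\{0,1\}^n.
\end{eqnarray*}
All coefficients are non-negative rationals and the budgets $W_i$ are positive. The case $p=1$ is the Quadratic Knapsack Problem. The single constraint $\sum_jx_j\le k$, with $c=0$, gives the edge-weighted Dense $k$-Subgraph problem.

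Kapoor and Kaul \cite{KK} relax PIQP to a program with hyperbolic constraints, which is an SOCP, and select item $u$ with probability $\sqrt{x_u}/\lambda$ for a scaling factor $\lambda$. For $p\le\log n$ they state a ratio of $O((a_{max}n/\beta)\log^{2+\gamma}n)$, where $a_{max}=\max a_{ij}$ and $\beta=\min W_i$. They present the SOCP as a cheaper substitute for a semidefinite program. We ask how much any polynomial-time algorithm can gain over it.

The rounding is governed by two parameters:
\[
\text{the \emph{load}}\quad \max_i\frac{\sum_ja_{ij}}{W_i},
\qquad\qquad
\text{the \emph{width}}\quad \min_{a_{ij}>0}\frac{W_i}{a_{ij}}.
\]
The load is at most $a_{max}n/\beta$, and both equal $n/k$ for Dense $k$-Subgraph. If the load is at most $r$ and the width is large compared with $\log(2p)$, then $\lambda\approx\sqrt r$ gives a ratio close to $r$ (Lemma~\ref{socp}). Linear objectives can be approximated almost exactly at such widths, so the difficulty comes from the quadratic terms.

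For Dense $k$-Subgraph, the ratio $n/k$ goes back to Goemans (see \cite{FKP}), and Feige and Langberg \cite{FL} improved it by semidefinite programming. The closest earlier result is that of Ghoshal and Lee \cite{GL}. For constant $r=n/k$ they obtain ratio $O(r/\log r)$, and they prove hardness $\Omega(r/\log r)$ under the Small-Set Expansion Hypothesis. Their two bounds agree up to an unspecified constant factor. Ratios in terms of $n$ alone are studied in \cite{BCCFV,Taylor} and are not our subject.

With many constraints, PIQP of load $r$ contains Max 2-CSP over an alphabet of size $r$. That problem is NP-hard to approximate within $r^{1-o(1)}$ \cite{MZ}. It is hard within $\Omega(r/\log r)$ under the Unique Games Conjecture \cite{KKMO}, a proof of which was recently announced \cite{UGT}. No stronger bound can come from this special case, because it has an $O(r/\log r)$-approximation \cite{KKT}.

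Semidefinite rounding under global constraints was developed by Raghavendra and Tan \cite{RT}, and Guruswami and Sinop \cite{GS} gave faster solvers for such methods. For Max-Cut with $p$ side constraints, Abbasi-Zadeh et al.\ \cite{sticky} take time $n^{\mathrm{poly}(\log p/\epsilon)}$ but allow an additive violation $\epsilon n$. Makarychev, Pittu and Vakilian \cite{MPV} satisfy $p$ disjoint cardinality constraints exactly, in time $n^{\mathrm{poly}(p/\epsilon)}$.

\subsection{Our Results and an Outline}

Fix a rational $r>1$ and consider instances of load at most $r$.

Our first result is that the SOCP ratio is exactly optimal when there are many constraints (Theorem~\ref{many}). Every ratio below $r$ is NP-hard, even for a 0-1 constraint matrix with at most $n^\gamma$ rows and width at least $n^{1-\gamma}$. Under the Satisfiability Hypothesis, $(\log n)^{1+\gamma}$ rows suffice to rule out polynomial time.

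This number of rows is nearly the smallest possible. For instances of sufficiently large width we achieve a ratio below $r$ in randomized time $2^{O(p)}$ times a polynomial (Theorem~\ref{algo}). This is polynomial throughout the range $p\le\log n$ of \cite{KK}. The ratio is $(1+o(1))r/(2\ee\ln r)$ as $r\to\infty$.

Finally, under the Small-Set Expansion Hypothesis, the ratio $r/(2\ee\ln r)$ is NP-hard for $r\ge15$, already for edge-weighted Dense $k$-Subgraph with $k=n/r$ (Theorem~\ref{single}). This determines the leading constant left open by \cite{GL}. Since $r=a_{max}n/\beta$ on these instances, it also gives the asymptotically best dependence on the parameter of \cite{KK} when that parameter is a large constant.

Throughout, $r$ does not grow with $n$. Theorem~\ref{many} is a statement about the load only: on its instances $a_{max}n/\beta$ is unbounded. The main tools are the following.
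\begin{enumerate}
\item Packing constraints that describe the down-closed convex hull of the biased long code \cite{BGS}. They allow decoding without Fourier analysis. Hard constraints were used to prove the optimality of linear programs, for linear objectives, in \cite{KMTV}.
\item A symmetrized graph power in the spirit of \cite{RST}, analyzed by the martingale method of De, Mossel and Neeman \cite{DMN}.
\item A search for a semidefinite solution whose covariance has little weight on any $O(p)$ directions. It combines subspace enumeration \cite{ABS} with an energy argument as in \cite{FK}. A covering bound then handles all $p$ budgets at once.
\end{enumerate}

Section~2 collects the preliminaries. Sections~3 and~4 prove the lower bounds. Section~5 gives the algorithm and combines the results. The appendix proves a routine rounding lemma.

\section{Preliminaries}

\subsection{Preliminaries-A}

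Write $\delta=1/r$, $A=[a_{ij}]$ and $P=\{x\in[0,1]^n: Ax\le (W_i)_i\}$. The load is at most $r$ exactly when $\delta\one\in P$. A randomized algorithm has ratio $\alpha$ if its output is always feasible and has expected value at least $\OPT/\alpha$. As usual, we treat solutions of convex programs and Gaussian computations as exact; small additive errors do not affect the results. We write $\log$ for $\log_2$.

For $0<\epsilon\le1/10$, an instance is \emph{$\epsilon$-wide} if its width is at least $3\epsilon^{-2}\ln(p/\epsilon)$.

\begin{lemma}\label{round}
Given an $\epsilon$-wide instance and $y\in P$, one can sample in polynomial time a feasible 0-1 solution of expected value at least $(1-5\epsilon)f(y)$.
\end{lemma}

The hyperbolic program of \cite{KK}, with linear terms included, is
\[
\max\ \sum_{u<v}b_{uv}x_{uv}+\sum_uc_ux_u
\quad\text{such that}\quad x\in P,\quad x_{uv}^2\le x_ux_v .
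\]
The next lemma is their rounding with the scaling $\lambda=\sqrt r$.

\begin{lemma}\label{socp}
On $\epsilon$-wide instances of load at most $r$, rounding the hyperbolic program gives ratio $r/(1-5\epsilon)$, for any number of constraints.
\end{lemma}
\begin{proof}
From an optimal solution define $y_u=\sqrt{\delta x_u}$. Since $y\le(x+\delta\one)/2$, we have $y\in P$. Also $y_uy_v\ge\delta x_{uv}$ and $y_u\ge\delta x_u$, so $f(y)\ge\delta\,\OPT$. Apply Lemma~\ref{round}.
\end{proof}

\subsection{Preliminaries-B}

A \emph{Label Cover} instance is a bipartite multigraph $(U,V,E)$ with a possibly partial map $\pi_e:[R]\to[Q]$ on each edge. A labeling $\sigma$ assigns labels in $[Q]$ to $U$ and labels in $[R]$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$.

\begin{theorem}[Moshkovitz--Raz \cite{MR}]\label{mr}
For each $s>0$ there are constants $R,Q$ and a polynomial-time reduction from 3SAT with $m$ clauses to Label Cover of size $m^{1+o(1)}$ with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $s$ of them.
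\end{theorem}

The \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt \cite{SH} says that, for every $\gamma>0$, 3SAT with $m$ clauses has no algorithm of running time $2^{O(m^{1-\gamma})}$. Randomized SH says the same of bounded-error algorithms. SH is weaker than the Exponential Time Hypothesis and is unaffected by the recent refutations of the latter; see \cite{MIT}.

For a regular graph on a vertex set $V$, let $G$ denote its random-walk operator. Measures, inner products and norms on $V$ refer to the uniform probability measure. The \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{RS} says that for every $\eta>0$ there is $\zeta>0$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some set $S$ of measure $\zeta$ has $\langle 1_S,G1_S\rangle\ge(1-\eta)\zeta$.
\item No: every set $S$ of measure $\zeta$ has $\langle 1_S,G1_S\rangle\le\eta\zeta$.
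\end{itemize}
Here $\zeta|V|$ is an integer, which we may take to be at least $2$. A random set of measure $\zeta$ then has $\E\langle1_S,G1_S\rangle\ge\zeta^2/2$, so necessarily $\zeta\le2\eta$.

The algorithm uses two probabilistic bounds.

\begin{theorem}[Haussler \cite{H92,H95}]\label{cover}
Let $\mathcal W$ be a set of functions $[n]\to[0,1]$, obtained by composing members of a vector space of dimension at most $p$ with one non-decreasing function. Then $\mathcal W$ has pseudo-dimension at most $p$. Consequently, for each probability vector $\mu$ and $0<\theta<1$, it contains a $\theta$-net in $L_1(\mu)$ of size at most $\ee(p+1)(2\ee/\theta)^p$.
\end{theorem}

\begin{theorem}[Gaussian concentration, see \cite{BLM}]\label{gauss}
Let $g$ be a centered Gaussian vector whose covariance has all eigenvalues at most $s^2$. If $F_1,\ldots,F_N$ are $\Lambda$-Lipschitz, then
$\E\max_j\,(F_j(g)-\E F_j(g))\le\Lambda s\sqrt{2\ln N}$.
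\end{theorem}

\section{A Lower Bound for Many Constraints}

\begin{theorem}\label{many}
Fix a rational $r>1$, $0<s<\delta-\delta^2$ and $0<\gamma<1$. Consider instances with $c=0$, a 0-1 matrix $A$, a common budget $W\ge n^{1-\gamma}$, and at most $rW$ ones in each row. The problem of distinguishing
\[
\OPT\ge\delta f(\one)\qquad\text{from}\qquad \OPT\le(\delta^2+s)f(\one)
\]
\begin{enumerate}
\item[(a)] is NP-hard, even for $p\le n^\gamma$;
\item[(b)] has no polynomial-time algorithm under SH, even for $p\le(\log n)^{1+\gamma}$;
\item[(c)] has no algorithm running in time $2^{p^{1-\gamma}}$ times a polynomial, under SH.
\end{enumerate}
Under randomized SH, (b) and (c) also hold for bounded-error algorithms.
\end{theorem}

As $s\to0$, the gap $\delta/(\delta^2+s)$ tends to $r$. We reduce from Theorem~\ref{mr} with the same $s$.

\paragraph{The budgets.}
Let $\Omega=\{0,1\}^R$. Define functions on $\Omega$ by $d_0(z)=\delta$ and $d_i(z)=z_i$ for $i\in[R]$. Put
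\[
K=\Big\{y\in\mathbb R_{\ge0}^{\Omega}:\ y\le\sum_{i=0}^R\alpha_id_i\ \text{ for some probability vector }\alpha\Big\}.
\]
This is a rational polytope. It is down-closed in the non-negative orthant and contains the positive vector $d_0$. Hence there are a positive integer $W_0$ and finitely many non-negative integer vectors $k_l$ such that
\[
K=\Big\{y\ge0:\ \sum_zk_l(z)y(z)\le W_0\ \text{ for all }l\Big\}.
\]
These data depend only on $R$ and $r$. Since $d_0\in K$, we have $\sum_zk_l(z)\le rW_0$. Let $M=\max_{l,z}k_l(z)$, and let $L$ be a positive integer to be chosen later.

A \emph{block} has, at each point $z\in\Omega$, $M$ groups of $L$ variables. It has one constraint for every $l$ and every way of choosing $k_l(z)$ groups at each point $z$. The constraint says that the variables in the chosen groups sum to at most $W=W_0L$. Each row has at most $rW$ ones, and the number of rows does not depend on $L$.

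\begin{lemma}\label{block}
For $i\in[R]$, giving all variables at each point $z$ the value $z_i$ is feasible for the block. Conversely, in any feasible assignment let $y(z)$ be the average of the variables at $z$. Then $y\in K$.
\end{lemma}
\begin{proof}
The first assignment uses $L\sum_zk_l(z)d_i(z)\le W$ in every constraint of type $l$. For the converse, average all constraints of type $l$. This gives $L\sum_zk_l(z)y(z)\le W_0L$.
\end{proof}

The instance has two disjoint blocks, $(v,1)$ and $(v,2)$, for each $v\in V$.

\paragraph{The benefits.}
The benefit of a pair of variables is the probability that the following experiment outputs it. In particular $f(\one)=1$.
\begin{enumerate}
\item Choose a uniform edge $e=(u,v)$, and then a uniform edge $e'=(u,v')$ at $u$.
\item Choose $\xi\in\{0,1\}^Q$ with independent bits of mean $\delta$. Define $\xi^e\in\Omega$ by $\xi^e_i=\xi_{\pi_e(i)}$, with $\xi^e_i=0$ where $\pi_e$ is undefined. Define $\xi^{e'}$ likewise.
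\item Output a uniform variable at the point $\xi^e$ of block $(v,1)$, and an independent uniform variable at the point $\xi^{e'}$ of block $(v',2)$.
\end{enumerate}
In terms of the averages of Lemma~\ref{block},
\begin{equation}\label{val}
f(x)=\E\big[y_{v,1}(\xi^e)\,y_{v',2}(\xi^{e'})\big].
\end{equation}

\paragraph{Case 1: the formula is satisfiable.}
Let $\sigma$ satisfy all edges, and use the assignment $d_{\sigma(v)}$ in both blocks of $v$. Both factors in (\ref{val}) equal $\xi_{\sigma(u)}$, so the value is $\delta$.

\paragraph{Case 2: the formula is unsatisfiable.}
Let $x$ be feasible. By Lemma~\ref{block}, each $y_{v,j}$ is dominated by a convex combination of $d_0,\ldots,d_R$. Draw $\sigma_j(v)\in\{0,\ldots,R\}$ according to its coefficients, independently for all blocks. All functions involved are non-negative, so
\[
f(x)\le\E\big[d_{\sigma_1(v)}(\xi^e)\,d_{\sigma_2(v')}(\xi^{e'})\big].
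\]
Say that $e,e'$ \emph{agree} if $\sigma_1(v),\sigma_2(v')\ne0$ and their projections under $\pi_e,\pi_{e'}$ are defined and equal. If they do not agree, the two factors are independent as functions of $\xi$, and each has mean at most $\delta$. Hence $f(x)\le\delta^2+\Prob[e,e'\text{ agree}]$.

Fix $\sigma_1,\sigma_2$. Label $V$ by $\sigma_1$, and label each $u$ by $\pi_{e'}(\sigma_2(v'))$ for a random edge $e'=(u,v')$. Fill in zero or undefined labels arbitrarily. The expected fraction of satisfied edges is at least the probability of agreement, which is therefore at most $s$. Thus $f(x)\le\delta^2+s$.

\paragraph{The choice of $L$.}
The number $q=\max\{p,n/W\}$ does not depend on $L$, and $q=O(|V|)\le m^{1+o(1)}$. Also $L\le n=O(|V|L)$. Any $L\ge q^{1/\gamma}$ therefore gives $p\le n^\gamma$ and $W\ge n^{1-\gamma}$.

With $L=\lceil q^{1/\gamma}\rceil$ the reduction takes polynomial time, which proves (a). An algorithm as in (c) would then decide 3SAT in time $2^{m^{1-\gamma+o(1)}}$, contrary to SH.

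For (b), increase $L$ if necessary to $2^{\lceil q^{1/(1+\gamma)}\rceil}$. Then $p\le(\log n)^{1+\gamma}$. The reduction followed by a polynomial-time algorithm takes time at most $2^{m^{1/(1+\gamma)+o(1)}}$, again contrary to SH. The reductions are deterministic, so the randomized statements follow as well. This proves Theorem~\ref{many}.\qed

\section{A Lower Bound for One Constraint}

\begin{theorem}\label{single}
Assume SSEH and fix a rational $r\ge15$. It is NP-hard to approximate PIQP within $r/(2\ee\ln r)$, even when $c=0$ and the only constraint is $\sum_jx_j\le n/r$.
\end{theorem}

The condition $r\ge15$ makes the factor exceed $1$. Expansion enters the proof only through the next lemma.

\begin{lemma}\label{third}
For all $M,\nu>0$, the following holds in the No case whenever $\eta$ is small enough in terms of $M$ and $\nu$. If $\phi:V\to[-1,1]$ has $\|\phi\|_2^2\le M\zeta$, then $\|G\phi\|_3^3\le\nu\zeta$.
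\end{lemma}
\begin{proof}
Let $\tau=\nu/(4M)$ and $\psi=G|\phi|$. Then $|G\phi|\le\psi\le1$ and $\|\psi\|_2^2\le M\zeta$. Put $S=\{|\phi|>\tau\}$ and $T=\{\psi>2\tau\}$. The set $S\cup T$ has measure at most $2M\zeta/\tau^2$. As $\lfloor\zeta|V|/2\rfloor\ge\zeta|V|/3$, it splits into at most $N=\lceil6M/\tau^2\rceil$ pieces of measure at most $\zeta/2$. Any two pieces lie in a common set of measure $\zeta$, so $\langle1_T,G1_S\rangle\le N^2\eta\zeta$.

Since $\psi\le\tau+G1_S$, we have $G1_S>\tau$ on $T$. So $T$ has measure at most $N^2\eta\zeta/\tau$, and
\[
\|\psi\|_3^3\le2\tau M\zeta+N^2\eta\zeta/\tau .
\]
This is at most $\nu\zeta$ when $\eta\le\nu\tau/(2N^2)$.
\end{proof}

\paragraph{The instance.}
Fix a rational $\rho\in(0,1)$, a small $\epsilon>0$, and an integer $L\ge2$ with $\delta L$ integral. Given an SSEH instance with $\zeta\le\delta$, put $k=\lfloor\delta/\zeta\rfloor$ and $m=\lfloor(1-\epsilon)k\rfloor$. The variables are indexed by $V^k\times[L]$ and the budget is $\delta n$. The benefit of a pair is its probability in the following experiment, where choices are independent unless stated otherwise.
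\begin{enumerate}
\item For $i\le m$, choose $X_i\in V$ uniformly. With probability $\rho$ copy it to $X_i'$, and otherwise choose $X_i'$ uniformly.
\item For $i\le m$, obtain $Z_i$ and $Z'_i$ by one random-walk step from $X_i$ and $X'_i$. For $m<i\le k$, choose $Z_i$ and $Z'_i$ uniformly.
\item Choose a uniform pair $j\ne j'$ in $[L]$. Output $(Z,j)$ and $(Z',j')$, after permuting the coordinates of each tuple uniformly at random.
\end{enumerate}
Since $k$ and $L$ are constants, the construction takes polynomial time. Below, $Z$ and $Z'$ denote the tuples before they are permuted.

\paragraph{Case 1: Yes.}
Select the variables whose tuple has a coordinate in $S$. They form a fraction at most $k\zeta\le\delta$, so the solution is feasible. For each $i\le m$, independently, both $Z_i$ and $Z_i'$ lie in $S$ with probability at least
\[
\rho\|G1_S\|_2^2\ge\rho\langle1_S,G1_S\rangle^2/\zeta\ge\rho(1-\eta)^2\zeta .
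\]
As $m\zeta\ge(1-\epsilon)\delta-2\zeta$ and $\zeta\le2\eta$, we obtain
\begin{equation}\label{yes}
\OPT\ge1-\exp\big(-\rho(1-\eta)^2((1-\epsilon)\delta-4\eta)\big).
\end{equation}

\paragraph{Case 2: No.}
Let $x$ be feasible. Average it over $[L]$ and over coordinate permutations to get a symmetric function $y:V^k\to[0,1]$ of mean at most $\delta$. Define
\[
F_i=\E[y(Z)\mid X_1,\ldots,X_i],\qquad F'_i=\E[y(Z')\mid X'_1,\ldots,X'_i].
\]
Then $F_0=F_0'\le\delta$. The tuples $Z,Z'$ are independent given $X,X'$, and conditioning on $j\ne j'$ costs a factor at most $L/(L-1)$. Hence $f(x)\le\frac{L}{L-1}\E[F_mF'_m]$.

Fix $i\le m$ and condition on all pairs $(X_l,X'_l)$ with $l<i$. The increment $\Delta=F_i-F_{i-1}$ equals $(G\phi)(X_i)$, where
\[
\phi(v)=\E[y(Z)\mid X_1,\ldots,X_{i-1},\,Z_i=v]-F_{i-1}.
\]
Under this conditioning, $Z_i,\ldots,Z_k$ are independent, uniform, and independent of $Z_1,\ldots,Z_{i-1}$. By the symmetry of $y$, for each $l\ge i$ the projection of $y(Z)$ onto the mean-zero functions of $Z_l$ is $\phi(Z_l)$. These subspaces are orthogonal, so Bessel's inequality gives
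\[
\|\phi\|_2^2\le\frac1{k-i+1}\le\frac1{\epsilon k}\le\frac{2r}{\epsilon}\,\zeta .
\]
For any given $\nu>0$ and all small enough $\eta$, Lemma~\ref{third} yields $\E|\Delta|^3\le\nu\zeta$. The same holds for $\Delta'=F'_i-F'_{i-1}=(G\phi')(X_i')$. Both increments have mean zero, and
\begin{equation}\label{corr}
\E[\Delta\Delta']=\rho\langle G\phi,G\phi'\rangle\le\rho\sqrt{\E\Delta^2\,\E\Delta'^2}.
\end{equation}

Let $\theta=1/(1+\rho)$ and $J(a,b)=((a+\epsilon)(b+\epsilon))^\theta$. On $[0,1]^2$ we have $J(a,b)\ge ab$, and the third derivatives of $J$ are bounded in terms of $\epsilon$. Expand $J(F_i,F_i')$ about $(a,b)=(F_{i-1},F'_{i-1})$. The linear term has mean zero. With $w=\Delta/(a+\epsilon)$ and $w'=\Delta'/(b+\epsilon)$, the quadratic term is
\[
\tfrac12\theta J(a,b)\big[(\theta-1)(w^2+w'^2)+2\theta ww'\big].
\]
By (\ref{corr}), $2\E[ww']\le\rho\,\E[w^2+w'^2]$. Since $\theta-1+\theta\rho=0$, the quadratic term has mean at most zero. The remainder has mean at most $C_\epsilon\nu\zeta$, where $C_\epsilon$ depends only on $\epsilon$. Summing over the $m\le1/\zeta$ steps gives
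\begin{equation}\label{no}
\OPT\le\frac{L}{L-1}\Big((\delta+\epsilon)^{2/(1+\rho)}+C_\epsilon\nu\Big).
\end{equation}

\paragraph{The gap.}
Choose $\epsilon$ small and $L$ large, then $\nu$ small, and finally $\eta$ small. The quotient of the bounds (\ref{yes}) and (\ref{no}) comes arbitrarily close to $(1-\ee^{-\rho\delta})\,\delta^{-2/(1+\rho)}$. At $\rho=1/(2\ln r)$, the inequality $1-\ee^{-t}\ge t\ee^{-t/2}$ shows that this is at least
\[
\rho r\exp\Big(-\frac1{1+\rho}-\frac{\rho\delta}2\Big)>\frac{\rho r}{\ee}=\frac{r}{2\ee\ln r}.
\]
The inequality is strict because $\delta/2<1/(1+\rho)$. By continuity the gap exceeds $r/(2\ee\ln r)$ for a nearby rational $\rho$ as well. This proves Theorem~\ref{single}.\qed

\section{Randomized Algorithm for Few Constraints}

We now show that the number of constraints in Theorem~\ref{many} and the constant in Theorem~\ref{single} are essentially best possible.

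\subsection{A Randomized Method}

\begin{theorem}\label{algo}
There is a function $\alpha$, with $1\le\alpha(r)<r$ for every $r>1$ and $\alpha(r)\le(1+o(1))\,r/(2\ee\ln r)$ as $r\to\infty$, for which the following holds. For fixed $r>1$ and $0<\epsilon\le1/10$, the $\epsilon$-wide instances of load at most $r$ have a randomized algorithm of ratio $\alpha(r)/(1-6\epsilon)$. Its running time is $2^{O(p)}$ times a polynomial in the input length, where the implied constant depends on $r$ and $\epsilon$.
\end{theorem}

Let $\mu_u=c_u+\sum_{v\ne u}b_{uv}$, where $b_{vu}=b_{uv}$. Delete the variables with $\mu_u=0$ and scale $f$ so that $\sum_u\mu_u=1$. Then $1/2\le f(\one)\le1$, and Lemma~\ref{round} applied to $\delta\one$ gives $\OPT\ge\delta^2/4$. Also
\begin{equation}\label{lip}
f(Y)-f(Z)\le\sum_u\mu_u(Y_u-Z_u)\qquad\text{whenever }0\le Z\le Y\le\one .
\end{equation}
Put $T=\mathrm{diag}(\sqrt{\mu_u})$, and write $|\cdot|$ for the Euclidean norm. For a target value $\tau$, let $\mathcal S_\tau$ be the compact convex set of pairs $(x,X)$, with $X$ symmetric, such that
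\[
x\in P,\qquad X_{uu}=x_u,\qquad \Gamma:=X-xx^{\top}\succeq0,\qquad \sum_{u<v}b_{uv}X_{uv}+\sum_uc_ux_u\ge\tau .
\]
For $M\succeq0$, let $\|M\|_{(D)}$ be the sum of its $D$ largest eigenvalues (all of them if $D\ge n$). This is the maximum of $\langle N,M\rangle$ over $\mathcal N=\{N:0\preceq N\preceq I,\ \mathrm{tr}\,N\le D\}$.

\paragraph{Step 1: spreading the covariance.}
The first step selects a suitable point of $\mathcal S_\tau$.

\begin{lemma}\label{spread}
Fix $0<\eta<1$. Given an integer $D\ge1$ and $\tau$, in time $2^{O(D)}$ times a polynomial one can list points of $\mathcal S_\tau$ so that, if $\tau\le\OPT$, one of them has $\|T\Gamma T\|_{(D)}\le\eta$.
\end{lemma}
\begin{proof}
If $\mathcal S_\tau$ is empty, return the empty list. For $z\in\mathbb R^n$ put
\[
\Sigma_z(x,X)=T\Gamma T+(Tx-z)(Tx-z)^{\top}.
\]
The terms quadratic in $x$ cancel, so $\Sigma_z$ is affine in $(x,X)$.

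We build a tree of depth $\lceil4/\eta\rceil$ with root $z=0$. At a node $z$, use convex programming to find a saddle point of $\langle N,\Sigma_z(x,X)\rangle$, minimized over $\mathcal S_\tau$ and maximized over $\mathcal N$. Add $(x,X)$ to the list. Let $E$ be the span of the eigenvectors of $N$ with eigenvalue at least $\eta/2$, so that $\dim E\le2D/\eta$. The children of $z$ are the points $z+t$, where $t\in E$ ranges over a $(\sqrt\eta/2)$-net for the unit ball of $E$. A cubic grid gives such a net of size $2^{O(D)}$, so the whole tree has size $2^{O(D)}$.

Suppose that $\tau\le\OPT$ and that no listed point is as required. Since $\Sigma_z\succeq T\Gamma T$, every saddle value exceeds $\eta$. Let $x^*$ be an optimal 0-1 solution, and consider a node $z$ for which $w=Tx^*-z$ has $|w|\le1$. The root is such a node. As $(x^*,x^*x^{*\top})\in\mathcal S_\tau$, the saddle property gives
\[
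\eta<w^{\top}Nw\le|w_E|^2+\eta/2,
\]
where $w_E$ is the projection of $w$ on $E$. For the net point $t$ nearest to $w_E$,
\[
|w-t|^2=|w|^2-|w_E|^2+|w_E-t|^2<|w|^2-\eta/4 .
\]
Following such children for $\lceil4/\eta\rceil$ steps makes the squared distance to $Tx^*$ negative, a contradiction.
\end{proof}

\paragraph{Step 2: Gaussian rounding.}
We use a Lipschitz version of the threshold roundings in \cite{KKT,RT}. A \emph{profile} is a $\Lambda$-Lipschitz function $h:\mathbb R\to[0,H]$ with $\E h(\xi)=1$, where $\xi$ is a standard Gaussian and $\Lambda\ge1$. Given $(x,X)\in\mathcal S_\tau$, put
\[
y=\frac{x+\delta\one}2\in P,\qquad \sigma_u=\sqrt r\,y_u,\qquad \rho_{uv}=\frac{\Gamma_{uv}}{\sigma_u\sigma_v}.
\]
We have $\sigma_u\ge\sqrt{x_u}$, with equality only at $x_u=\delta$. Hence $|\rho_{uv}|\le1$ for all $u,v$.

Call $u$ \emph{light} if $y_u\le1/H$, and \emph{heavy} otherwise. Sample a centered Gaussian vector $g$ with covariance $\Gamma$. Set $Y_u=y_u$ for heavy $u$, and
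\[
Y_u=y_u\,\E_\xi\, h\big(g_u/\sigma_u+\sqrt{1-\rho_{uu}}\,\xi\big)\qquad\text{for light }u.
\]
Then $Y\in[0,1]^n$, $\E Y=y$, and $Y_u$ is a $\Lambda$-Lipschitz function of $g_u$.

\paragraph{Step 3: restoring the budgets.}
Solve the linear program
\[
\ell(Y)=\min\Big\{\sum_u\mu_u(Y_u-Z_u):\ Z\in P,\ Z\le Y\Big\},
\]
and apply Lemma~\ref{round} to its optimal solution $Z$.

\subsection{Analyzing the Objective Function}

\begin{lemma}\label{objective}
There is a function $\alpha$ with the bounds in Theorem~\ref{algo} such that, for a profile depending only on $r$, every point of $\mathcal S_\tau$ gives $\E f(Y)\ge\tau/\alpha(r)$.
\end{lemma}
\begin{proof}
We compare term by term. For linear terms, $x_u/y_u\le2r/(r+1)$, a number strictly between $1$ and $\min\{2,r\}$. For $u\ne v$ we use
\begin{equation}\label{pair}
X_{uv}\le\sqrt{x_ux_v}\le ry_uy_v,\qquad
X_{uv}=x_ux_v+r\rho_{uv}y_uy_v\le(4+r\rho_{uv})y_uy_v .
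\end{equation}
If $u$ or $v$ is heavy, then $\E Y_uY_v=y_uy_v$. If both are light, then $\E Y_uY_v=y_uy_v\Phi(\rho_{uv})$, where for standard Gaussians $\xi,\xi'$ of correlation $\rho$,
\[
\Phi(\rho)=\E\, h(\xi)h(\xi')=\sum_{j\ge0}\frac{(\E[h(\xi)\mathrm{He}_j(\xi)])^2}{j!}\,\rho^j .
\]
Here $\mathrm{He}_j$ is the monic Hermite polynomial. We give two profiles and let $\alpha(r)$ be the better of the resulting bounds. Write $\rho=\rho_{uv}$.

\paragraph{Case (i): any $r>1$.}
Take $h(\xi)=1+s\sin\xi$ and $H=1+s$, with $0<s\le(1-\delta)/(1+\delta)$. All variables are light, and $\Phi(\rho)=1+(s^2/\ee)\sinh\rho$.

Let $q=X_{uv}/(ry_uy_v)$. By (\ref{pair}), $q\le1$, with equality only if $x_u=x_v=X_{uv}=\delta$; in that case $\rho=1-\delta$. Both $q$ and $\rho$ are continuous on the compact set of triples with $x_u,x_v\in[0,1]$ and $|X_{uv}|\le\sqrt{x_ux_v}$. So there is $q_0\in(0,1)$, depending only on $r$, such that $q\le q_0$ whenever $\rho\le(1-\delta)/2$. Choose $s$ so small that $\Phi(-1)>q_0$. Since $\Phi$ is increasing,
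\[
\frac{X_{uv}}{\E Y_uY_v}=\frac{rq}{\Phi(\rho)}\le r\max\Big\{\frac{q_0}{\Phi(-1)},\ \frac1{\Phi((1-\delta)/2)}\Big\}<r .
\]

\paragraph{Case (ii): large $r$.}
Let $H=r/\ln^3r$ and define $t$ by $\Prob[\xi>t+1]=1/H$. Then $t^2=(2+o(1))\ln r$. Let $h$ be the multiple of $\min\{1,\max\{0,\xi-t\}\}$ that has mean $1$. It satisfies $h\le H$.

If one variable, say $v$, is heavy, then $\sqrt{x_v}\le\sqrt{2y_v}\le\sqrt{2H}\,y_v$. So $X_{uv}/\E Y_uY_v\le\sqrt{2rH}=o(r/\ln r)$.

Now let both be light. If $\rho\le-4/r$, then $X_{uv}\le0$ by (\ref{pair}). If $-4/r<\rho\le0$, then $\Phi(\rho)\ge1-|\rho|\,\E h^2\ge1-4H/r\ge1/2$, and the quotient is at most $8$.

If $\rho>0$, then $\Phi(\rho)\ge1$ and the quotient is at most $4+r\rho/\Phi(\rho)$. Fix an integer $k$. The function $h$ is a probability density with respect to the Gaussian measure, supported on $[t,\infty)$. Hence $\E[h\,\mathrm{He}_j]\ge(1-o(1))t^j$ for $j\le k$. Uniformly in $\rho>0$, this gives
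\[
\Phi(\rho)\ge(1-o(1))\,E_k(\rho t^2),\qquad\text{where } E_k(z)=\sum_{j\le k}z^j/j! .
\]
By convexity, $E_k(z)\ge E_k(1)+(z-1)E_{k-1}(1)\ge zE_{k-1}(1)$ for $z\ge0$. So the quotient is at most $4+(1+o(1))\,r/(t^2E_{k-1}(1))$. Since $k$ is arbitrary and $E_{k-1}(1)\to\ee$, it is at most $(1+o(1))\,r/(2\ee\ln r)$.
\end{proof}

\subsection{Analyzing the Budget Function}

The vector $Y$ may violate some budgets badly. We show that all violations together are cheap to repair.

\begin{lemma}\label{budget}
Let $0<\theta<1$ and $D=\lceil\ln(\ee(p+1)(2\ee/\theta)^p)\rceil$. If $\|T\Gamma T\|_{(D)}\le\eta$, then $\E\,\ell(Y)\le\theta+4\Lambda\sqrt\eta$.
\end{lemma}
\begin{proof}
Linear programming duality gives
\[
\ell(Y)=\max_{\lambda\ge0}\Big\{\sum_uY_u\min\{\mu_u,(A^{\top}\lambda)_u\}-\sum_i\lambda_iW_i\Big\}.
\]
Let $\mathcal W$ be the set of vectors with $w_u=\min\{1,(A^{\top}\lambda)_u/\mu_u\}$ for some $\lambda\ge0$. Since $y\in P$, we have $\sum_i\lambda_iW_i\ge\lambda^{\top}Ay\ge\sum_u\mu_uw_uy_u$. By Theorem~\ref{cover}, $\mathcal W$ has a $\theta$-net $\mathcal W_0$ in $L_1(\mu)$ with $\ln|\mathcal W_0|\le D$. As $|Y_u-y_u|\le1$,
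\[
\ell(Y)\le\theta+\max_{w\in\mathcal W_0}\sum_u\mu_uw_u(Y_u-y_u).
\]

Regard $\sum_u\mu_uw_uY_u$ as a function $F_w$ of $Tg$. It is $\Lambda$-Lipschitz by the Cauchy--Schwarz inequality, because $|Tw|\le1$. Write $Tg=g'+g''$, where $g'$ is the projection on the top $D$ eigenvectors of $T\Gamma T$. Then $\E|g'|\le\sqrt\eta$, and the covariance of $g''$ has all eigenvalues at most $\eta/D$. For every $w$,
\[
F_w(Tg)-\E F_w(Tg)\le F_w(g'')-\E F_w(g'')+\Lambda|g'|+\Lambda\E|g'| .
\]
By Theorem~\ref{gauss}, the maximum of the right side over $\mathcal W_0$ has mean at most $\Lambda\sqrt{\eta/D}\sqrt{2D}+2\Lambda\sqrt\eta\le4\Lambda\sqrt\eta$.
\end{proof}

\subsection{Approximating PIQP}

\begin{proof}[Proof of Theorem~\ref{algo}]
Take the profile of Lemma~\ref{objective}. Set $\theta=\epsilon\delta^3/12$ and $\eta=(\theta/(4\Lambda))^2$, and take $D=O(p)$ as in Lemma~\ref{budget}. For every multiple $\tau$ of $\theta$ in $[0,1]$, compute the list of Lemma~\ref{spread}. Run Steps 2 and 3 on each listed point and return the best solution found. The running time is as claimed.

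Some $\tau$ lies in $[\OPT-\theta,\OPT]$, and one point on its list satisfies the hypothesis of Lemma~\ref{budget}. For that point, (\ref{lip}) and the two lemmas give
\[
\E f(Z)\ge\frac{\tau}{\alpha(r)}-2\theta\ge\frac{\OPT}{\alpha(r)}-3\theta\ge(1-\epsilon)\frac{\OPT}{\alpha(r)} .
\]
The last step uses $\OPT/\alpha(r)\ge\delta^3/4$. Lemma~\ref{round} loses a further factor $1-5\epsilon$.
\end{proof}

\begin{cor}
Assume randomized SH and fix a rational $r>1$. Consider instances of load at most $r$ and width at least $\sqrt n$, and the infimum of the ratios attainable on them in randomized polynomial time.
\begin{enumerate}
\item[(a)] If up to $(\log n)^{1+\gamma}$ constraints are allowed, for a constant $\gamma>0$, the infimum is exactly $r$.
\item[(b)] If up to $C\log n$ constraints are allowed, for a constant $C\ge1$, the infimum is less than $r$. If SSEH also holds, it is $(1+o(1))\,r/(2\ee\ln r)$ as $r\to\infty$.
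\end{enumerate}
\end{cor}
\begin{proof}
For each $\epsilon$, these instances are $\epsilon$-wide once $n$ is large, and smaller ones can be solved by enumeration. Lemma~\ref{socp} and Theorem~\ref{algo} give the upper bounds. Theorem~\ref{many}(b), applied with $\min\{\gamma,1/2\}$, gives the lower bound in (a). Theorem~\ref{single} gives the lower bound in (b), since its instances have width $n/r$ and randomized SH implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{round}]
Set $x_j=1$ independently with probability $(1-2\epsilon)y_j$. Return $x$ if it is feasible, and the zero vector otherwise.

Let $\omega=3\epsilon^{-2}\ln(p/\epsilon)$, and scale each row so that its budget is $\omega$. All entries are then at most $1$. Condition on one or two given variables being $1$. In any row they contribute at most $2\le\epsilon\omega$. The other variables contribute a sum of independent $[0,1]$-valued terms with mean at most $(1-2\epsilon)\omega$. A violation requires this sum to exceed its mean by $\epsilon\omega$, which by the Chernoff bound has probability at most $\exp(-\epsilon^2\omega/3)=\epsilon/p$.

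Thus $x$ is feasible with conditional probability at least $1-\epsilon$. Every term of $f$ therefore keeps, in expectation, a fraction at least $(1-\epsilon)(1-2\epsilon)^2\ge1-5\epsilon$ of its value at $y$.
\end{proof}

\end{document}
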